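\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{On the Secrecy Capacity of the Multi-antenna Wiretap Channel with Two Eavesdroppers or Two Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Channel enhancement determines the secrecy capacity of the Gaussian multi-antenna wiretap channel with one receiver and one eavesdropper. This paper treats one receiver and $K$ non-colluding eavesdroppers, or $K$ receivers and one eavesdropper, with channels that need be neither degraded nor parallel. When the Gram matrices of all terminals are positive definite and agree within a factor $1\pm\epsilon$, we determine the secrecy capacity to leading order in $\epsilon$ for $K=2$ and any number of antennas, and for two real transmit antennas and any $K$. The answer is a convex program whose constraint is the joint measurability condition of quantum theory. The converse rests on an inequality obtained by rotating the channel noise. Two further results do not assume that the channels are close. We give an exact formula for two symmetric eavesdroppers whose average is no stronger than the receiver and whose signal-to-noise ratios, under a covariance constraint, are at least one in every direction. We also exhibit a channel with two receivers on which Gaussian superposition and dirty paper coding fall strictly short of capacity.
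\end{abstract}

\section{Introduction}

A transmitter with $t$ antennas sends a real $t\times n$ matrix $X$, one column per channel use. A terminal that observes $HX$ in white Gaussian noise of unit variance is described, up to a sufficient statistic, by its Gram matrix $B=H^TH$. We therefore write its output as
\begin{equation}
Y_B=B^{1/2}X+W,
\end{equation}
where $W$ has independent standard Gaussian entries. The input obeys
\begin{equation}
\tfrac1n\E[XX^T]\preceq S\quad\mbox{for some }S\in\cS,
\label{eq:power}
\end{equation}
where $\cS$ is a compact convex set of positive semidefinite matrices that contains some $S_0\succ0$. This covers covariance, total power and per-antenna constraints. We study two arrangements of terminals $A,B_1,\dots,B_K$, all known to the transmitter.
\begin{itemize}
\item \emph{Type E:} $A$ is the receiver and the $B_k$ are eavesdroppers. Put $F_k=A-B_k$.
\item \emph{Type R:} $A$ is the eavesdropper and the $B_k$ are receivers. Put $F_k=B_k-A$.
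\end{itemize}
The secrecy capacity $C$ is the supremum of the rates, in nats, at which a stochastic encoder can send a uniform message $M$ so that the error probability of each receiver and the leakage $\frac1nI(M;Y_B)$ to each eavesdropper tend to zero.

The case $K=1$ was solved by Khisti and Wornell \cite{KW}, Oggier and Hassibi \cite{OH}, and Liu and Shamai \cite{LS}. The proof in \cite{LS} improves the receiver until the channel is degraded, without changing the capacity. For type E and $\cS=\{S\}$, its conclusion can be read as
\begin{equation}
C=\min_{J\succeq A,\ J\succeq B_1}\,[c(J)-c(B_1)],\qquad c(B):=\tfrac12\log\det(\Id+SB).
\label{eq:LS}
\end{equation}

For $K\ge2$ we have a compound wiretap channel, whose capacity is open. Applying the case $K=1$ to each pair $(A,B_k)$ with a common $S$ gives the \emph{pairwise upper bound}. In the other direction, let $Q$ and $U$ take finitely many values and let $X$ be an input block of length $m$ that obeys \eqref{eq:power}. Here and below, auxiliary variables are independent of the channel noise. The lower bound of Liang et al.\ \cite{LKPS} (see also \cite{SL}), applied to blocks and combined with time sharing over $Q$, gives $C\ge\min_kR_k$, where
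\begin{equation}
R_k=\pm\tfrac1m\left[I(U;Y_A|Q)-I(U;Y_{B_k}|Q)\right]
\label{eq:multi}
\end{equation}
with the plus sign for type E and the minus sign for type R. We call a vector \emph{attainable} if it is a limit of vectors that lie coordinatewise below vectors of the form \eqref{eq:multi}. Attainable vectors form a convex set.

Matching bounds are known when the channels are ordered or can be diagonalized together. The solved cases include degraded channels \cite{LKPS}, parallel channels \cite{KTW,LPV}, eavesdropper sets with a largest element \cite{SL}, and two receivers of which one dominates the eavesdropper \cite{EU}. For two general receivers, Chia and El Gamal \cite{CE} and Ekrem and Ulukus \cite{EU} obtained lower bounds from Marton coding, and the dirty paper rate of \cite{EU} is at least half of the capacity. Khisti \cite{Kh} showed that the pairwise bound can be loose when there are several terminals on both sides.

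The difficulty is that each pair $(A,B_k)$ prefers its own transmit directions, while one code must serve all pairs. Theorem 1 determines the cost of this conflict to leading order when all the channels are close and $\min\{K,t\}\le2$. Close channels arise, for example, when the terminals have equally large arrays with independent, identically distributed gains of mean zero. Theorem 2 gives an exact analogue of \eqref{eq:LS} for two eavesdroppers, under conditions on their strength and balance. Theorem 3 shows by an example that, with two receivers, the Gaussian form of the Marton-type bound is not the capacity. We do not obtain the capacity of the general channel.

\section{Capacity Characterization via a Noise Rotation Argument}

\subsection{Capacity characterization}

Call a tuple of symmetric matrices $(\Sigma;E_1,\dots,E_K)$ \emph{compatible} if there are matrices $G_T\succeq0$, indexed by the subsets $T$ of $\{1,\dots,K\}$, such that
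\begin{equation}
\Sigma=\sum_TG_T,\qquad E_k=\sum_{T\ni k}G_T.
\label{eq:compatible}
\end{equation}
Compatible tuples form a closed convex cone. When $\Sigma=\Id$, condition \eqref{eq:compatible} says that the binary quantum measurements $\{E_k,\Id-E_k\}$ are jointly measurable.

Let $A\succ0$. The error covariance of terminal $A$ for a Gaussian input of covariance $S$ is
\[
\Sigma(S)=(\Id+SA)^{-1}S=A^{-1}-A^{-1}(A^{-1}+S)^{-1}A^{-1},
\]
which is matrix concave in $S$. Define
\begin{equation}
\Gamma=\max\ \min_k\ \tfrac12\tr(F_kE_k),
\label{eq:Gamma}
\end{equation}
where the maximum is over $S\in\cS$ and compatible tuples with $\Sigma\preceq\Sigma(S)$. By a Schur complement, this is a semidefinite program for each of the three constraints mentioned after \eqref{eq:power}.

\medskip
\noindent\textbf{Theorem 1:} Let $A\succ0$ and $0<\epsilon\le\frac12$, and suppose that $-\epsilon A\preceq F_k\preceq\epsilon A$ for all $k$. For either type of channel,
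\begin{equation}
C\ge\Gamma-\tfrac12t\epsilon^2.
\label{eq:lower}
\end{equation}
If $\min\{K,t\}\le2$, then also
\begin{equation}
C\le\Gamma+\epsilon\,\omega(\epsilon),
\label{eq:upper}
\end{equation}
where the function $\omega$ depends only on $(A,\cS,K)$ and tends to zero with $\epsilon$. For $K=2$ one can take $\omega(\epsilon)=O(\sqrt\epsilon)$.
\medskip

If $F_k=\epsilon D_k$ with the $D_k$ fixed, then $\Gamma$ is proportional to $\epsilon$, and it is positive when every $D_k$ has a positive eigenvalue. The theorem then gives the exact leading term of $C$, at any fixed power. The case $K=2$ includes complex channels, written in real form.

As an example, take $t=2$, $A=\Id$, $\cS=\{P\,\Id\}$, $K$ even, and
\[
F_k=\epsilon\begin{pmatrix}\cos\theta_k&\sin\theta_k\\ \sin\theta_k&-\cos\theta_k\end{pmatrix},\qquad\theta_k=\frac{2\pi k}{K}.
\]
The largest eigenvalue of $\sum_{k\in T}F_k$ is at most $\epsilon/\sin(\pi/K)$, with equality for the $K$ cyclic intervals of length $K/2$. Averaging over $k$ bounds $\Gamma$, and equal multiples of the corresponding eigenprojections attain the bound. Hence
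\[
C=\frac{P}{1+P}\cdot\frac{\epsilon}{K\sin(\pi/K)}+o(\epsilon).
\]
To leading order this is $1/\sqrt2$ times the pairwise bound for $K=4$, and the ratio tends to $2/\pi$ as $K$ grows.

The proof uses four lemmas. The first two describe the code. We write $V_\cJ=(V_j)_{j\in\cJ}$ and $V_{<j}=(V_1,\dots,V_{j-1})$.

\medskip
\noindent\textbf{Lemma 1:} Let $V=(V_1,\dots,V_d)$ be jointly distributed with an input block $X$ of length $m$ that obeys \eqref{eq:power}. Assume that $I(V_j;V_{<j}|Y_A)<\infty$ for all $j$, and put
\[
\delta(\cJ)=\sum_{j\in\cJ}\left[I(V_j;V_{<j}|Y_A)-I(V_j;V_{\cJ\cap[1,j)}|Y_A)\right].
\]
For any index sets $\cJ_1,\dots,\cJ_K$, the following vector is attainable:
\begin{align*}
\mbox{type E:}\quad mR_k&=I(V;Y_A|V_{\cJ_k})-I(V;Y_{B_k}|V_{\cJ_k})-\delta(\cJ_k),\\
\mbox{type R:}\quad mR_k&=I(V_{\cJ_k};Y_{B_k})-I(V_{\cJ_k};Y_A)-\delta(\cJ_k).
\end{align*}

This is a binning argument in the manner of \cite{YAG}, and it does not require $A\succ0$. It is proved in Appendix A. The next lemma is a Gaussian form of Naimark's dilation. For $S\succ0$, write $\Sigma_B=(S^{-1}+B)^{-1}$.

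\medskip
\noindent\textbf{Lemma 2:} Let $X\sim\mathcal N(0,S)$ with $S\succ0$, and let $\Sigma_B=\sum_jG_j$ with $G_j\succeq0$. There are vectors $V_j$, jointly Gaussian with $X$, such that $X$ is a function of $V$ and $\Cov(V|Y_B)=\Id$. Moreover, for every $\cJ$ and every $B'\succeq0$,
\begin{equation}
I(X;Y_{B'}|V_\cJ)-I(X;Y_B|V_\cJ)=\tfrac12\log\det\Big(\Id+\sum_{j\notin\cJ}G_j\,(B'-B)\Big).
\label{eq:layers}
\end{equation}

\emph{Proof of Lemma 2:} Stack the matrices $G_j^{1/2}\Sigma_B^{-1/2}$ into a matrix $\Lambda$, so that $\Lambda^T\Lambda=\Id$. With $N$ an independent standard Gaussian vector, put
\[
V=\Lambda\Sigma_B^{-1/2}X+(\Id-\Lambda\Lambda^T)N.
\]
Then $X=\Sigma_B^{1/2}\Lambda^TV$, $\Cov(V|Y_B)=\Id$ and $\Cov(V_j,X|Y_B)=G_j^{1/2}$. It follows that $E:=\Cov(X|Y_B,V_\cJ)$ equals $\sum_{j\notin\cJ}G_j$. If $K_0=\Cov(X|V_\cJ)$, then also $E=(\Id+K_0B)^{-1}K_0$. Thus $\Id+K_0B'=(\Id+K_0B)(\Id+E(B'-B))$, and taking determinants gives \eqref{eq:layers}. \hfill$\blacksquare$
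\medskip

We turn to the converse. For random $t\times n$ matrices, write $[u,v]=\frac1n\E[uv^T]$. We use $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The following inequality is the main step. It holds for every input distribution and every block length.

\medskip
\noindent\textbf{Lemma 3:} Let $Y=\sqrt aX+W$, where $a>0$ and $X$ has finite second moments. Let $X'$ be any random matrix such that $(X',Y)$ has the same law as $(X,Y)$. Then
\begin{equation}
\big\|[X,X']-[X',X]\big\|_F^2\le\frac{32}{a^2n}\,I(X;X'|Y).
\label{eq:rotation}
\end{equation}

\emph{Proof of Lemma 3:} Put $W'=Y-\sqrt aX'$ and $\rho=[W,W']$. Both $W$ and $W'$ are standard Gaussian, so $\|\rho\|\le1$. Since $[Y,X']=[Y,X]$, expanding $\rho$ gives
\[
\rho-\rho^T=a\big([X,X']-[X',X]\big).
\]
Let $\Theta$ be a $t\times t$ orthogonal matrix, and rotate the noise about the transmitted signal:
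\[
\tilde Y=\sqrt aX+\Theta W.
\]
Because $\tilde Y$ is a function of $(X,Y)$,
\[
I(X';\tilde Y)\le I(X';X,Y)=h(Y)-\tfrac{nt}2\log(2\pi e)+I(X;X'|Y).
\]
On the other hand, $\tilde Y$ has the law of $Y$, and $\tilde Y-\sqrt aX'=W'+(\Theta-\Id)W$. Bounding $h(\tilde Y|X')$ by the cross entropy with a standard Gaussian density gives
\[
I(X';\tilde Y)\ge h(Y)-\tfrac{nt}2\log(2\pi)-\tfrac12\E\|W'+(\Theta-\Id)W\|_F^2.
\]
The last expectation equals $nt-2n\tr((\Theta-\Id)(\Id-\rho))$. The two bounds together yield
\begin{equation}
\tr\big((\Theta-\Id)(\Id-\rho)\big)\le\tfrac1nI(X;X'|Y).
\label{eq:anyTheta}
\end{equation}
Choose $\Omega=(\rho-\rho^T)/8$ and $\Theta=\Omega+(\Id+\Omega^2)^{1/2}$. This matrix is orthogonal because $\Omega$ is antisymmetric and $\|\Omega\|\le\frac14$. We have
\[
\tr(\Omega(\Id-\rho))=4\|\Omega\|_F^2,\qquad 0\preceq\Id-(\Id+\Omega^2)^{1/2}\preceq-\Omega^2,\qquad\|\Id-\rho\|\le2.
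\]
So the left side of \eqref{eq:anyTheta} is at least $2\|\Omega\|_F^2=\|\rho-\rho^T\|_F^2/32$. \hfill$\blacksquare$
\medskip

Asymptotic symmetry of such overlap matrices is known, after a perturbation of the model, for conditionally independent replicas in spin glasses \cite{Pa} and in Bayesian inference \cite{Ba}. Lemma 3 needs no perturbation and allows dependent replicas. We shall produce these by repeated resampling, as in the copy construction of Zhang and Yeung \cite{ZY}.

The last lemma turns symmetry into compatibility. For $t$-tuples $u,v$ of vectors in a real Hilbert space, let $[u,v]$ be the matrix of inner products $\langle u^i,v^j\rangle$. This agrees with the notation above if a random matrix is viewed as the tuple of its rows. Operators act on tuples componentwise. The distance between two tuples of matrices is the largest operator norm of a difference of corresponding entries.

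\medskip
\noindent\textbf{Lemma 4:} Let $\xi$ be a $t$-tuple with $[\xi,\xi]\preceq2\Id$, let $\Pi_1,\dots,\Pi_K$ be orthogonal projections, and let $\nu>0$. Suppose that, for all $\ell$, every product $w$ of $\ell$ of these projections (repetitions allowed) satisfies
\begin{equation}
\big\|[\xi,w\xi]-[w\xi,\xi]\big\|\le2^\ell\nu.
\label{eq:words}
\end{equation}
If $\min\{K,t\}\le2$, then $([\xi,\xi];[\xi,\Pi_1\xi],\dots,[\xi,\Pi_K\xi])$ is within distance $\eta$ of a compatible tuple, where $\eta$ depends only on $(K,\nu)$ and tends to zero with $\nu$. For $K=2$ one can take $\eta=4\nu$.
\medskip

The case of exact symmetry is known in quantum information, where it is invariance under partial transposition. For $K=2$ it corresponds to results of Werner and Wolf \cite{WW} and Wolf et al.\ \cite{WPF}, and for $t=2$ to a theorem of Kraus et al.\ \cite{KCKL}. Appendix B proves the approximate form directly.

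\emph{Proof of Theorem 1:} Replacing $X$ by $A^{1/2}X$ changes neither $C$ nor $\Gamma$. So we assume that $A=\Id$ and $\|F_k\|\le\epsilon$.

\emph{Achievability.} Take an optimal solution of \eqref{eq:Gamma}. Mixing $S$ with $S_0$ and scaling the $G_T$ makes $S\succ0$ at an arbitrarily small loss. Enlarging $G_\emptyset$ makes $\sum_TG_T=\Sigma_A$. Lemma 2 with $B=A$ provides layers $V_T$ that are independent given $Y_A$, so $\delta=0$ in Lemma 1. For type E, choose $\cJ_k=\{T:k\notin T\}$. By \eqref{eq:layers},
\[
R_k=-\tfrac12\log\det(\Id-E_kF_k)\ge\tfrac12\tr(F_kE_k).
\]
For type R, choose $\cJ_k=\{T:k\in T\}$. Then
\[
R_k=\tfrac12\log\det(\Id+\Sigma_AF_k)-\tfrac12\log\det(\Id+(\Sigma_A-E_k)F_k)\ge\tfrac12\tr(F_kE_k)-\tfrac12t\epsilon^2.
\]
Here all the products have real eigenvalues in $[-\epsilon,\epsilon]$, and $x-x^2\le\log(1+x)\le x$ on that interval. This proves \eqref{eq:lower}.

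\emph{Converse.} Fix a sequence of codes that achieves the rate $R$, with $H(M)\le nR$. Let $S\in\cS$ bound the input of the code of length $n$. Put $a=1-\epsilon$ and
\[
Y=\sqrt aX+W,\qquad\xi=X-\E[X|Y],\qquad\Sigma_0=[\xi,\xi].
\]
Comparison with a linear estimator gives $\Sigma_0\preceq(\Id+aS)^{-1}S\preceq\Sigma(S)/a$. Hence
\begin{equation}
\Sigma_0\preceq\Sigma(S)+2\epsilon\,\Id\preceq2\Id.
\label{eq:lmmse}
\end{equation}

For $0\le s\le1$, let $B_k(s)=(1-s)\Id+sB_k$. This terminal is equivalent to the pair $(Y,Y_k')$, where $Y_k'=(B_k(s)-a\Id)^{1/2}X+W_k$ has its own independent noise. Define the orthogonal projections
\[
P_k=\E[\,\cdot\,|Y,Y_k'],\qquad P_k'=\E[\,\cdot\,|Y,Y_k',M],\qquad\Pi_k=P_k'-P_k,
\]
and put $E_k(s)=[\xi,\Pi_k\xi]$. The gradient of $I(X;Y_B)$ with respect to $B$ is half the error covariance matrix of the conditional mean \cite{PV,RPD}. We apply this to both terms of $I(M;Y_B)=I(X;Y_B)-I(X;Y_B|M)$. It shows that the gradient of $\frac1nI(M;Y_B)$ at $B_k(s)$ is $\frac12E_k(s)$. For either type of channel, Fano's inequality and the secrecy condition now give, as $n\to\infty$,
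\begin{equation}
R\le\min_k\tfrac12\tr(F_k\bar E_k)+o(1),\qquad\bar E_k=\int_0^1E_k(s)\,ds.
\label{eq:fano}
\end{equation}
Since $0\preceq\bar E_k\preceq\Sigma_0$, it follows in particular that $R\le t\epsilon$.

Fix $s$. Each of the $2K$ conditional expectations has the form $\E[\,\cdot\,|Y,U]$, where $U$ is $Y_k'$ or $(Y_k',M)$. Each $U$ carries little information beyond $Y$:
\[
I(X;U|Y)\le\tfrac n2\tr\big((B_k(s)-a\Id)\Sigma_0\big)+nR\le3nt\epsilon.
\]
Let $w$ be a product of these conditional expectations, with conditioning variables $U_1,\dots,U_\ell$ from left to right. Start with a sample of $(M,X,Y,Y_1',\dots,Y_K')$. For $j=1,\dots,\ell$, redraw the whole sample from its conditional law given the current value of $(Y,U_j)$. Let $X$ be the initial input and $X'$ the final one. Every step preserves the joint law and the value of $Y$, so $(X',Y)$ has the law of $(X,Y)$. The conditional mean of $X'$ given the initial sample is $wX$. Also $X'$ depends on the initial sample only through $(Y,U_1)$, so $I(X;X'|Y)\le3nt\epsilon$.

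Both $w$ and its adjoint fix $\E[X|Y]$. Therefore $[X,X']=[X,wX]$ differs from $[\xi,w\xi]$ by a symmetric matrix. Lemma 3 with $a\ge\frac12$ gives
\[
\big\|[\xi,w\xi]-[w\xi,\xi]\big\|\le\nu:=20\sqrt{t\epsilon}.
\]
A product of $\ell$ of the $\Pi_k$ is a signed sum of $2^\ell$ such products, so \eqref{eq:words} holds.

By Lemma 4, the tuple $(\Sigma_0;E_1(s),\dots,E_K(s))$ is within $\eta$ of the cone of compatible tuples for every $s$. By convexity, $(\Sigma_0;\bar E_1,\dots,\bar E_K)$ is within $\eta$ of some compatible tuple $(\Sigma';E_1',\dots,E_K')$. Put $\tau=(\eta+2\epsilon)/\lambda_{\min}(\Sigma(S_0))$. By \eqref{eq:lmmse} and concavity,
\[
\Sigma'\preceq\Sigma(S)+\tau\Sigma(S_0)\preceq(1+\tau)\,\Sigma\Big(\frac{S+\tau S_0}{1+\tau}\Big).
\]
After division by $1+\tau$, the compatible tuple is thus feasible in \eqref{eq:Gamma}. Since $\Gamma\le t\epsilon/2$, letting $n\to\infty$ in \eqref{eq:fano} gives
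\[
R\le(1+\tau)\Gamma+\tfrac12t\epsilon\eta\le\Gamma+\tfrac12t\epsilon(\tau+\eta).
\]
This is \eqref{eq:upper}, with $\eta=80\sqrt{t\epsilon}$ when $K=2$. \hfill$\blacksquare$

\subsection{Channels that need not be close}

We next give an exact result for type E with $K=2$ and $\cS=\{S\}$, $S\succ0$. Write $B_0=A$. Let $J$ minimize $c(J)$ subject to $J\succeq B_i$ for $i=0,1,2$. Equivalently, $\Sigma_J$ describes the largest ellipsoid inside the three error ellipsoids: it maximizes $\log\det\Sigma$ subject to $\Sigma\preceq\Sigma_{B_i}$. This maximizer is unique. The Karush-Kuhn-Tucker conditions give $\Sigma_J^{-1}=\sum_iM_i$, with $M_i\succeq0$ and $(\Sigma_{B_i}-\Sigma_J)M_i=0$. Hence the matrices $G_i=\Sigma_JM_i\Sigma_J$ satisfy
\begin{equation}
G_i\succeq0,\qquad G_0+G_1+G_2=\Sigma_J,\qquad(J-B_i)G_i=0.
\label{eq:kkt}
\end{equation}

\medskip
\noindent\textbf{Theorem 2:} In this setting, suppose that
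\begin{enumerate}
\item[(a)] $\theta B_1+(1-\theta)B_2\preceq A$ for some $\theta\in[0,1]$, and
\item[(b)] $\Sigma_{B_1}+\Sigma_{B_2}\preceq S+\Sigma_J$.
\end{enumerate}
Then
\begin{equation}
C\le C^*:=\tfrac12\left[c(J)+c(A)-c(B_1)-c(B_2)\right].
\label{eq:john}
\end{equation}
Equality holds if some solution of \eqref{eq:kkt} satisfies
\begin{equation}
\psi_k:=c(J)-c(B_k)+\tfrac12\log\det\big(\Id-G_{3-k}(J-A)\big)\ge C^*,\qquad k=1,2.
\label{eq:balance}
\end{equation}
In particular, equality holds if the eavesdroppers are symmetric, meaning that conjugation by some orthogonal involution fixes $A$ and $S$ and exchanges $B_1$ and $B_2$.
\medskip

Condition (b) holds whenever $B_1,B_2\succeq S^{-1}$, since then $\Sigma_{B_k}\preceq S/2$. For example, let
\[
S=\Id,\qquad A=\begin{pmatrix}7&0\\0&3\end{pmatrix},\qquad B_{1,2}=\begin{pmatrix}3&\pm2\\ \pm2&3\end{pmatrix}.
\]
Neither eavesdropper is degraded. Here $J=\mathrm{diag}(7,4)$ and $C=\frac14\log\frac{80}9\approx0.546$, while the pairwise bound is $\frac12\log(2+2/\sqrt3)\approx0.574$.

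\emph{Proof of Theorem 2:} For a given code, put $f(B)=\frac1nI(X;Y_B)$ and $g(B)=\frac1nI(X;Y_B|M)$. The function $g$ is nondecreasing and concave in $B$ \cite{RPD}. By (a), $\theta g(B_1)+(1-\theta)g(B_2)\le g(A)$. Also $(1-\theta)g(B_1)+\theta g(B_2)\le g(J)$. Adding gives $g(B_1)+g(B_2)\le g(A)+g(J)$. Now compare the receiver with each eavesdropper, and enhance it to $J$ in one of the two comparisons. Since $\frac1nI(M;Y_B)=f(B)-g(B)$, we obtain
\begin{equation}
2R\le f(J)+f(A)-f(B_1)-f(B_2)+o(1).
\label{eq:fonly}
\end{equation}

Let $K_x=[X,X]$. Let $nD(B)$ be the relative entropy of $Y_B$ with respect to the output for an input with independent $\mathcal N(0,S)$ columns. Using that output as the reference law in the mutual information gives
\begin{equation}
c(B)-f(B)=D(B)+\tfrac12\tr\left[S^{-1}(S-\Sigma_B)S^{-1}(S-K_x)\right].
\label{eq:deficit}
\end{equation}
Both terms on the right are nondecreasing in $B$.

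Define a channel $L$ by $\Sigma_L=\Sigma_{B_1}+\Sigma_{B_2}-\Sigma_J$. By (b) we have $L\succeq0$. Moreover $L\preceq B_1,B_2$, so $L\preceq A$ by (a). Write an $\mathcal N(0,S)$ vector as $Z_0+Z_1+Z_2+Z_3$, with independent centered Gaussian terms of covariances
\[
S-\Sigma_L,\qquad\Sigma_L-\Sigma_{B_1},\qquad\Sigma_L-\Sigma_{B_2},\qquad\Sigma_J.
\]
The conditional law of $(Z_0,Z_1,Z_2)$ given the sum $x$ defines a channel. Its outputs $Z_0$, $(Z_0,Z_1)$, $(Z_0,Z_2)$ and $(Z_0,Z_1,Z_2)$ are equivalent to the terminals $B=L,B_1,B_2,J$, respectively. Indeed, in each case $\Sigma_B^{-1}$ times the sum of the observed terms is a sufficient statistic with law $\mathcal N(Bx,B)$. Send the columns of the actual codeword through this channel. Under the reference law the three outputs are independent, so
\[
D(J)+D(L)-D(B_1)-D(B_2)=\tfrac1nI(Z_1;Z_2|Z_0)\ge0.
\]
The trace term in \eqref{eq:deficit} is affine in $\Sigma_B$ and cancels in the same combination. Therefore
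\[
(c-f)(J)+(c-f)(A)\ge(c-f)(J)+(c-f)(L)\ge(c-f)(B_1)+(c-f)(B_2).
\]
Together with \eqref{eq:fonly}, this proves \eqref{eq:john}.

For achievability, apply Lemma 2 with $B=J$ to the decomposition \eqref{eq:kkt}. Put $\lambda(E)=\frac12\log\det(\Id+E(A-J))$. By \eqref{eq:layers} and \eqref{eq:kkt},
\[
I(V;Y_A|V_k)-I(V;Y_{B_k}|V_k)=\lambda(\Sigma_J-G_k)+c(J)-c(B_k)=\psi_k.
\]
Equation \eqref{eq:layers} also gives $h(V_\cJ|Y_A)-h(V_\cJ|Y_J)=\lambda(\sum_{j\notin\cJ}G_j)-\lambda(\Sigma_J)$. The layers are independent given $Y_J$, so
\[
I(V_1;V_2|Y_A)=\lambda(\Sigma_J-G_1)+\lambda(\Sigma_J-G_2)-\lambda(G_0)-\lambda(\Sigma_J).
\]
Since $\lambda(G_0)=0$ and $\lambda(\Sigma_J)=c(A)-c(J)$, we find
\begin{equation}
\psi_1+\psi_2-I(V_1;V_2|Y_A)=2C^*.
\label{eq:sum}
\end{equation}
Use Lemma 1 with $V_{\cJ_k}=V_k$, in the orders $(V_1,V_2,V_0)$ and $(V_2,V_1,V_0)$. It shows that $(\psi_1,2C^*-\psi_1)$ and $(2C^*-\psi_2,\psi_2)$ are attainable. Under \eqref{eq:balance}, the segment between them contains $(C^*,C^*)$.

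In the symmetric case the involution fixes $J$, by uniqueness. Averaging a solution of \eqref{eq:kkt} with its mirror image gives a solution with $\psi_1=\psi_2$. Then \eqref{eq:sum} implies \eqref{eq:balance}. \hfill$\blacksquare$
\medskip

Both theorems use Gaussian layers, so it is natural to ask whether these always suffice. Take type R with two receivers $Y_1,Y_2$ and an eavesdropper $Z$. With layers $(V_0,V_1,V_2)$ and $\cJ_k=\{0,k\}$, Lemma 1 gives $R_1+R_2=\Phi/m$, where
\begin{equation}
\Phi=\sum_{k=1}^2\left[I(V_0,V_k;Y_k)-I(V_0,V_k;Z)\right]-I(V_1;V_2|V_0,Z).
\label{eq:Phi}
\end{equation}
This is the sum of the two rates in the Marton-type bounds of \cite{CE,EU}. Let $R_G$ be the supremum of the average of $\Phi/(2m)$ over time sharing among jointly Gaussian choices of $(V_0,V_1,V_2,X)$. We allow any block length and any auxiliary dimensions, and impose the power constraint only on average. Thus $R_G$ bounds these schemes when they use Gaussian superposition, dirty paper coding and artificial noise.

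\medskip
\noindent\textbf{Theorem 3:} There is a channel with two transmit antennas, two single-antenna receivers, one single-antenna eavesdropper and a total power constraint for which $C>R_G$.
\medskip

The gap that we obtain is very small, and we do not try to optimize it. The input is modeled on the sparse Gaussian mixtures of detection theory \cite{DJ}.

\emph{Proof of Theorem 3:} For a large number $x$, put
\[
p=e^{-2x^2},\quad q=e^{-3x^2/2},\quad s=(p+q)x^2,\quad\kappa=px^2,\quad\beta=s^{-2},\quad S=\begin{pmatrix}s&\kappa\\ \kappa&s\end{pmatrix}.
\]
As $x\to\infty$ we have $s^2=o(\kappa)$. With $X_1,X_2$ the rows of $X$, the channel is
\[
Y_k=\sqrt\beta X_k+W_k\quad(k=1,2),\qquad Z=X_1+X_2+W.
\]
By the chain rule, \eqref{eq:Phi} can be written as
\begin{equation}
\Phi=\Psi+I(X;Z|V_0)-\Xi,
\label{eq:split}
\end{equation}
where
\begin{align*}
\Psi&=I(X;Y_1)+I(X;Y_2)-2I(X;Z),\\
\Xi&=I(V_1;V_2|V_0)+I(X;Y_1|V_0,V_1)+I(X;Y_2|V_0,V_2)-I(X;Z|V).
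\end{align*}
Appendix C shows that, for large $x$, there is a matrix $\Lambda\succ0$ such that every jointly Gaussian choice satisfies
\begin{equation}
\Phi/m\le\log(1+\beta s)-s-\tfrac94\kappa+513s^2+\tr\big(\Lambda(K_x-S)\big),
\label{eq:gauss}
\end{equation}
where $K_x=\frac1m\E[XX^T]$. Impose the constraint $\tr(\Lambda K_x)\le\tr(\Lambda S)$, which is a total power constraint on the input $\Lambda^{1/2}X$. Averaging \eqref{eq:gauss} gives
\begin{equation}
2R_G\le\log(1+\beta s)-s-\tfrac94\kappa+o(\kappa).
\label{eq:RG}
\end{equation}

Now let $(\tilde X_1,\tilde X_2)$ equal $(x,x)$ with probability $p$, each of $(x,0)$ and $(0,x)$ with probability $q$, and $(0,0)$ otherwise. Its second moment matrix is $S$. In $I(\tilde X_1;\tilde X_2)$, the two mixed outcomes contribute negative terms and $(0,0)$ contributes $O(p)$. Hence
\[
I(\tilde X_1;\tilde X_2)\le p\log(p/q^2)+O(p)=\kappa+o(\kappa).
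\]
Let $\tilde Z=\tilde X_1+\tilde X_2+W$ and $\mathcal N_b=\mathcal N(b,1)$. Then $I(\tilde X;\tilde Z)=s+\kappa-D(P_{\tilde Z}\|\mathcal N_0)$. The law of $\tilde Z$ is the average of
\[
(1-4q)\mathcal N_0+4q\,\mathcal N_x\qquad\mbox{and}\qquad(1-2p)\mathcal N_0+2p\,\mathcal N_{2x}.
\]
The relative entropy of the first law with respect to $\mathcal N_0$ is at most its $\chi^2$ divergence, $16q^2(e^{x^2}-1)\le16p$. The likelihood ratio of the second at $z$ is at most $1+2pe^{2xz-2x^2}$. Its relative entropy is therefore at most $2p+2p\,\E\log(1+2e^{2xW})=O(px)$. By convexity, $I(\tilde X;\tilde Z)=s+\kappa-o(\kappa)$.

Take $m$ independent copies of this pair, and collect them in row vectors $V_1,V_2$. Let $V_0$ be an independent, uniformly distributed $m\times m$ orthogonal matrix, and send $X_k=V_kV_0$. Then $K_x=S$ and
\[
\Xi=mI(\tilde X_1;\tilde X_2),\qquad I(X;Z|V_0)=mI(\tilde X;\tilde Z),\qquad I(X;Z)\le m(s+\kappa).
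\]
Given its norm, $X_k$ is uniform on a sphere, and $\|X_k\|^2/m\to s$ in probability. Spherical inputs approach the capacity of the scalar Gaussian channel \cite{Sh}. So, with $x$ fixed, $\liminf_m\frac1mI(X;Y_k)\ge\frac12\log(1+\beta s)$. Time sharing with the scheme in which the antennas are exchanged gives $2C\ge\Phi/m$. By \eqref{eq:split},
\[
2C\ge\log(1+\beta s)-s-2\kappa-o(\kappa).
\]
Comparison with \eqref{eq:RG} gives $C-R_G\ge\kappa/8-o(\kappa)$, which is positive for large $x$. \hfill$\blacksquare$

\subsection{Physical intuition}

On parallel channels, the optimal code uses a separate codebook on each subchannel \cite{KTW,LPV}. Each pair of terminals then gains on the subchannels where the receiver is stronger and loses nothing on the others. Lemma 2 supplies a substitute for subchannels when the matrices cannot be diagonalized together. It splits the uncertainty $\Sigma(S)$ of the shared terminal into independent layers, and there may be more layers than antennas. Binning puts every layer at the threshold of decodability for that terminal. A nearby terminal $k$ falls on one side of the threshold or the other, according to the sign of $\tr(F_kG_T)$.

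To leading order, the pairwise bound lets each $k$ choose its own split. It takes $\Sigma^{-1/2}E_k\Sigma^{-1/2}$ to be the projection onto the positive eigenspace of $\Sigma^{1/2}F_k\Sigma^{1/2}$. Projections are jointly measurable only when they commute, so a layered code must in general compromise. An arbitrary code might seem able to avoid this, because its conditional expectations need not commute. Lemma 3 limits that freedom. If two codewords that explain the same output had an asymmetric overlap, then rotating the noise about the first would move the output toward the second without changing the law of the output. The rotated output would reveal more about the second codeword than the variables from which it was computed.

Theorem 2 differs from the argument of Liu and Shamai \cite{LS} in using two auxiliary channels. The channel $J$ is their enhanced receiver, now placed above both eavesdroppers. The channel $L$ lies below all three terminals. It makes the two eavesdroppers conditionally independent under a Gaussian input, a device that goes back to Ozarow \cite{Oz}. Condition (b) says exactly that $L$ is a physical channel.

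Finally, the restriction $\min\{K,t\}\le2$ enters only through Lemma 4, and that lemma is false for $K=t=3$. V\'ertesi and Brunner \cite{VB} found a real state of two three-level systems that is invariant under partial transposition and violates a Bell inequality with three real binary projective measurements on one side. A purification of this state satisfies \eqref{eq:words} for every $\nu>0$ and gives an incompatible tuple. We do not know whether a wiretap code can behave in this way, so \eqref{eq:upper} remains open when both $K$ and $t$ exceed two.

\appendix

\section{Proof of Lemma 1}

Each rate in the lemma is a signed sum of finite terms of the forms $I(V_\cJ;Y_B)$ and $I(V_j;V_\cJ|Y_A)$. These terms converge under increasingly fine quantization of the $V_j$. We may therefore assume that $V$ takes finitely many values. Put $r_j=H(V_j|V_{<j},Y_A)$. The chain rule gives
\begin{equation}
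\sum_{j\in\cJ}r_j=H(V_\cJ|Y_A)-\delta(\cJ),\qquad\sum_{j\notin\cJ}r_j=H(V|V_\cJ,Y_A)+\delta(\cJ).
\label{eq:r}
\end{equation}
Take $N$ independent copies of the block. By the Slepian-Wolf theorem \cite{SW}, there are functions $Q_j$ of $V_j^N$ with
\[
H(Q_j)\le Nr_j+o(N),\qquad H(V_j^N|Q_j,V_{<j}^N,Y_A^N)=o(N).
\]
Write $Q=(Q_1,\dots,Q_d)$. Then $H(V^N|Q,Y_A^N)=o(N)$.

For type E, use \eqref{eq:multi} with this $Q$ and with $U=V^N$. For $\cJ=\cJ_k$,
\begin{align*}
I(U;Y_A^N|Q)-I(U;Y_{B_k}^N|Q)&=H(V^N|Q,Y_{B_k}^N)-o(N)\\
&\ge NH(V|V_\cJ,Y_{B_k})-N\sum_{j\notin\cJ}r_j-o(N).
\end{align*}
The second identity in \eqref{eq:r} gives the stated rate.

For type R, note that
\[
H(Q|Y_A^N)=H(V^N|Y_A^N)-H(V^N|Q,Y_A^N)=N\sum_jr_j-o(N).
\]
Together with the upper bounds on $H(Q_j)$, this implies that $I(Q;Y_A^N)=o(N)$ and $H(Q_\cJ)\ge N\sum_{j\in\cJ}r_j-o(N)$. Use \eqref{eq:multi} with $U=Q$ and no conditioning. We have
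\[
I(Q;Y_{B_k}^N)\ge H(Q_\cJ)-NH(V_\cJ|Y_{B_k}),
\]
and the first identity in \eqref{eq:r} gives the stated rate. \hfill$\blacksquare$

\section{Proof of Lemma 4}

Write $\Sigma=[\xi,\xi]$ and $E_k=[\xi,\Pi_k\xi]$, so that $0\preceq E_k\preceq\Sigma$. This already implies compatibility when $K=1$. It also does so when $t=1$. Indeed, for numbers $0\le p_k\le p$, the weights
\begin{equation}
p_T=p\prod_{k\in T}\frac{p_k}p\prod_{k\notin T}\Big(1-\frac{p_k}p\Big)
\label{eq:product}
\end{equation}
satisfy $\sum_Tp_T=p$ and $\sum_{T\ni k}p_T=p_k$. We put $p_T=0$ if $p=0$.

\emph{The case $K=2$.} Put $\eta=4\nu$, $u_+=(\Pi_1+\Pi_2-1)\xi$ and $u_-=(\Pi_1-\Pi_2)\xi$. Since the $\Pi_k$ are projections,
\[
[u_+,u_+]+[u_-,u_-]=\Sigma,\qquad[u_+,u_-]=[\xi,(\Pi_2\Pi_1-\Pi_1\Pi_2)\xi].
\]
By \eqref{eq:words}, $\|[u_+,u_-]\|\le\eta$. Define the symmetric matrices
\[
M_+=[\xi,u_+]=E_1+E_2-\Sigma,\qquad M_-=[\xi,u_-]=E_1-E_2,\qquad D_\pm=[u_\pm,u_\pm]+\eta\Id.
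\]
The Gram matrix of $(u_+,u_-)$ is at most $\mathrm{diag}(D_+,D_-)$. Substituting this bound into the Gram matrix of $(\xi,u_+,u_-)$ and taking a Schur complement gives
\[
M_+D_+^{-1}M_++M_-D_-^{-1}M_-\preceq\Sigma.
\]
For $j\in\{+,-\}$, put $N_j=\frac12(D_j+M_jD_j^{-1}M_j)$. Then
\[
N_j\pm M_j=\tfrac12(D_j\pm M_j)D_j^{-1}(D_j\pm M_j)\succeq0,\qquad N_++N_-\preceq\Sigma+\eta\Id.
\]
Enlarge $N_+$ so that the last relation is an equality, and set
\[
G_{\{1,2\}}=\frac{N_++M_+}2,\quad G_\emptyset=\frac{N_+-M_+}2,\quad G_{\{1\}}=\frac{N_-+M_-}2,\quad G_{\{2\}}=\frac{N_--M_-}2.
\]
These matrices show that $(\Sigma+\eta\Id;E_1+\frac\eta2\Id,E_2+\frac\eta2\Id)$ is compatible.

\emph{The case $t=2$.} Suppose that the claim fails. Then there is a sequence of examples with $\nu\to0$ whose tuples stay a fixed distance from the compatible cone. There are countably many products $w$, and the matrices $[\xi,w\xi]$ are bounded. Pass to a subsequence along which they all converge. The limits define a semidefinite inner product on the formal linear combinations of the symbols $w\xi^i$. After taking the quotient by null vectors and completing, each $\Pi_k$ again acts as an orthogonal projection. In this limiting example every $[\xi,w\xi]$ is symmetric. It suffices to prove that its tuple is compatible.

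Complexify the space, with the inner product conjugate linear in its first argument. Put $\zeta_\pm=\xi^1\pm\mathrm i\xi^2$. Symmetry gives
\[
\langle\zeta_+,w\zeta_+\rangle=\tr[\xi,w\xi]=\langle\zeta_-,w\zeta_-\rangle
\]
for every product $w$, including the empty one. Hence $w\zeta_+\mapsto w\zeta_-$ extends to an isometry on the closed span of the vectors $w\zeta_+$. Extend it by zero on the orthogonal complement, and call the resulting contraction $Z$. The span and its complement are invariant under each $\Pi_k$, so $Z$ commutes with each $\Pi_k$.

For $0<r<1$, put $Z_\theta=re^{-\mathrm i\theta}Z$ and form the Poisson kernel
\[
\mathcal P_\theta=(1-Z_\theta)^{-1}+(1-Z_\theta^*)^{-1}-1=(1-Z_\theta^*)^{-1}(1-r^2Z^*Z)(1-Z_\theta)^{-1}\succeq0.
\]
It commutes with each $\Pi_k$. So $p(\theta)=\langle\zeta_+,\mathcal P_\theta\zeta_+\rangle$ and $p_k(\theta)=\langle\zeta_+,\Pi_k\mathcal P_\theta\zeta_+\rangle$ satisfy $0\le p_k\le p$. Expanding the inverses in power series gives
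\[
\int_0^{2\pi}p_k\,\frac{d\theta}{2\pi}=\tr E_k,\qquad\int_0^{2\pi}e^{\mathrm i\theta}p_k\,\frac{d\theta}{2\pi}=r\big[(E_k)_{11}-(E_k)_{22}-2\mathrm i(E_k)_{12}\big].
\]
With $v_\theta=(\cos\frac\theta2,-\sin\frac\theta2)^T$, these identities say that
\[
\int_0^{2\pi}v_\theta v_\theta^T\,p_k(\theta)\,\frac{d\theta}{2\pi}=rE_k+\frac{1-r}2(\tr E_k)\Id.
\]
The same holds with $p$ and $\Sigma$ in place of $p_k$ and $E_k$. The resulting tuple is compatible, with $G_T=\int v_\theta v_\theta^T\,p_T(\theta)\,\frac{d\theta}{2\pi}$ and $p_T$ as in \eqref{eq:product}. Since the cone is closed, letting $r\to1$ finishes the proof. \hfill$\blacksquare$

\section{Proof of Inequality \eqref{eq:gauss}}

Take $x$ large enough that $s\le1/40$. We prove the inequality with $\Lambda=\Lambda_1+\Lambda_2$, where
\[
\Lambda_1=\frac{\beta}{2(1+\beta s)}\Id-\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad\Lambda_2=\frac12\begin{pmatrix}1&-1/4\\-1/4&1\end{pmatrix}.
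\]
Both matrices are positive definite, so we may assume that $X$ has mean zero. We may also assume that $I(V_1;V_2|V_0)<\infty$, since otherwise $\Phi=-\infty$.

We first bound $\Psi$. Rotate the time coordinates so that the entries of $X_1+X_2$ are independent. Then $I(X;Z)$ is additive over time and $I(X;Y_k)$ is subadditive, so it is enough to treat $m=1$. Let $v$ be the variance of $X_1+X_2$, and put
\[
y_k=\frac{1+\beta(K_x)_{kk}}{1+\beta s},\qquad y=\max\{y_1,y_2\}.
\]
Since $\beta s\ge1$, we have $v\le8sy$. If $y\le4$, then $v-\log(1+v)\le v^2/2\le512s^2$. If $y>4$, then $v\le y/5\le\frac12(y-1-\log y)$. In both cases,
\[
v-\log(1+v)\le512s^2+\tfrac12\sum_k(y_k-1-\log y_k).
\]
For $m=1$ we have $\Psi=\log(1+\beta s)+\frac12\sum_k\log y_k-\log(1+v)$. Substituting the last inequality and summing over time gives
\begin{equation}
\Psi/m\le\log(1+\beta s)-2s-2\kappa+512s^2+\tr\big(\Lambda_1(K_x-S)\big).
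\label{eq:Psi}
\end{equation}

We next bound the other two terms in \eqref{eq:split}. Take $W_1$ and $W_2$ independent. Since $\beta\ge2$, the output $Z$ is degraded with respect to $(Y_1,Y_2)$. Replacing $I(X;Z|V)$ by $I(X;Y_1,Y_2|V)$ in $\Xi$ gives
\[
\Xi\ge I(V_1,Y_1;V_2,Y_2|V_0)\ge I(Y_1;Y_2|V_0).
\]
Condition on $V_0$ and subtract the conditional means. By the canonical correlation decomposition,
\[
Y_1/\sqrt\beta=\sum_{j=1}^m\alpha_jb_j,\qquad Y_2/\sqrt\beta=\sum_{j=1}^m\alpha_j'b_j'.
\]
Here $b_j,b_j'\in\mathbb R^m$ are fixed, and the $(\alpha_j,\alpha_j')$ are independent Gaussian pairs with unit variances and correlations $r_j$. Choose the signs so that $\langle b_j,b_j'\rangle\ge0$. Let $C_j$ be the covariance matrix of $\alpha_jb_j+\alpha_j'b_j'$. Subadditivity of $\log\det(\Id+\cdot)$ on positive semidefinite matrices gives $I(X;Z|V_0)\le\frac12\sum_j\log\det(\Id+C_j)$. Also $I(Y_1;Y_2|V_0)\ge\frac12\sum_jr_j^2$.

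Fix $j$ and drop the index. Put $u=\|b\|^2+\|b'\|^2$ and $\gamma=2\langle b,b'\rangle/u\in[0,1]$. We claim that
\begin{equation}
\log\det(\Id+C_j)-r^2\le u-\tfrac14u\gamma r.
\label{eq:component}
\end{equation}
If $r\le0$, this follows from $\log\det(\Id+C_j)\le\tr C_j=u+u\gamma r$. If $r>0$, put $u'=u(1+\gamma)/2$ and $\varrho=2\gamma r/(1+\gamma)$, so that $u'\varrho=u\gamma r$ and $0\le\varrho\le r$. Since $C_j$ has rank at most two,
\[
\det(\Id+C_j)\le1+u+u\gamma r+\tfrac14u^2(1-\gamma^2)\le\big(1+u'(1+\varrho)\big)(1+u-u').
\]
Let $z=(1+\varrho)/(1-\varrho/4)$, for which $0\le\log z\le4\varrho/3$. Maximizing over $u'$ gives
\[
\log\big(1+u'(1+\varrho)\big)-u'(1-\varrho/4)\le\log z-1+1/z\le\tfrac12\log^2z\le\varrho^2.
\]
Together with $\log(1+u-u')\le u-u'$, this proves \eqref{eq:component}.

Half the sum over $j$ of the right sides of \eqref{eq:component} is $m\tr(\Lambda_2\hat K)$, where $\hat K$ is the covariance of $(Y_1,Y_2)/\sqrt\beta$ given $V_0$, averaged over time. Since $\hat K\preceq K_x+s^2\Id$,
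\[
\tfrac1m\left[I(X;Z|V_0)-\Xi\right]\le s-\tfrac14\kappa+s^2+\tr\big(\Lambda_2(K_x-S)\big).
\]
Adding \eqref{eq:Psi} proves \eqref{eq:gauss}. \hfill$\blacksquare$

\begin{thebibliography}{99}
\small
\bibitem{KW} A. Khisti and G. W. Wornell, ``Secure transmission with multiple antennas II: The MIMOME wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{OH} F. Oggier and B. Hassibi, ``The secrecy capacity of the MIMO wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{LS} T. Liu and S. Shamai (Shitz), ``A note on the secrecy capacity of the multi-antenna wiretap channel,'' arXiv:0710.4105, 2007.
\bibitem{LKPS} Y. Liang, G. Kramer, H. V. Poor and S. Shamai (Shitz), ``Compound wiretap channels,'' \emph{EURASIP J. Wireless Commun. Netw.}, 2009.
\bibitem{SL} R. F. Schaefer and S. Loyka, ``The secrecy capacity of compound Gaussian MIMO wiretap channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
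\bibitem{KTW} A. Khisti, A. Tchamkerten and G. W. Wornell, ``Secure broadcasting over fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{LPV} T. Liu, V. Prabhakaran and S. Vishwanath, ``The secrecy capacity of a class of parallel Gaussian compound wiretap channels,'' in \emph{Proc. ISIT}, 2008.
\bibitem{EU} E. Ekrem and S. Ulukus, ``On Gaussian MIMO compound wiretap channels,'' in \emph{Proc. CISS}, 2010.
\bibitem{CE} Y.-K. Chia and A. El Gamal, ``3-receiver broadcast channels with common and confidential messages,'' arXiv:0910.1407, 2009.
\bibitem{Kh} A. Khisti, ``Interference alignment for the multi-antenna compound wiretap channel,'' arXiv:1002.4548, 2010.
\bibitem{YAG} M. H. Yassaee, M. R. Aref and A. Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{Pa} D. Panchenko, ``Free energy in the mixed $p$-spin models with vector spins,'' \emph{Ann. Probab.}, vol.~46, 2018.
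\bibitem{Ba} J. Barbier, ``Overlap matrix concentration in optimal Bayesian inference,'' arXiv:1904.02808, 2019.
\bibitem{ZY} Z. Zhang and R. W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.
\bibitem{WW} R. F. Werner and M. M. Wolf, ``Bell's inequalities for states with positive partial transpose,'' \emph{Phys. Rev. A}, vol.~61, 062102, 2000.
\bibitem{WPF} M. M. Wolf, D. Perez-Garcia and C. Fernandez, ``Measurements incompatible in quantum theory cannot be measured jointly in any other no-signaling theory,'' \emph{Phys. Rev. Lett.}, vol.~103, 230402, 2009.
\bibitem{KCKL} B. Kraus, J. I. Cirac, S. Karnas and M. Lewenstein, ``Separability in $2\times N$ composite quantum systems,'' \emph{Phys. Rev. A}, vol.~61, 062302, 2000.
\bibitem{PV} D. P. Palomar and S. Verd\'u, ``Gradient of mutual information in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
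\bibitem{RPD} G. Reeves, H. D. Pfister and A. Dytso, ``Mutual information as a function of matrix SNR for linear Gaussian channels,'' in \emph{Proc. ISIT}, 2018.
\bibitem{DJ} D. Donoho and J. Jin, ``Higher criticism for detecting sparse heterogeneous mixtures,'' \emph{Ann. Statist.}, vol.~32, 2004.
\bibitem{Sh} C. E. Shannon, ``Probability of error for optimal codes in a Gaussian channel,'' \emph{Bell Syst. Tech. J.}, vol.~38, 1959.
\bibitem{Oz} L. Ozarow, ``On a source-coding problem with two channels and three receivers,'' \emph{Bell Syst. Tech. J.}, vol.~59, 1980.
\bibitem{VB} T. V\'ertesi and N. Brunner, ``Disproving the Peres conjecture: Bell nonlocality from bound entanglement,'' arXiv:1405.4502, 2014.
\bibitem{SW} D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.
\end{thebibliography}

\end{document}
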